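# Provable Capacity of Sparse Hebbian Memories

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the storage capacity of Hebbian associative memories for sparse random patterns. Consider $N$ neurons with interactions of order $p\ge2$, and patterns in which a fraction $f\to0$ of the neurons is active. When $(fN)^{p-1}/\log N\to\infty$, we prove that recall has a sharp threshold at
$$M_*=\frac{N^{p-1}}{2(p-1)!\,f\log(1/f)}$$
patterns. For $p=2$ this is the formula predicted by Tsodyks and Feigel'man in 1988. With $\alpha M_*$ patterns and $\alpha<1$, the network corrects a number of adversarial errors proportional to the pattern size, and it stays near the pattern forever. For $\alpha>1$, every state near the pattern is expelled in one step. For threshold dynamics we also show that the adversarial basin of attraction has radius of exact order $(1-\alpha)^{3/2}$, although random errors of order $1-\alpha$ are tolerated. Finally, we establish the sharp threshold for error-free recall.

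## 1 Introduction

An associative memory stores patterns in the weights of a recurrent network and retrieves them from corrupted cues (Hopfield, 1982). It is a standard model in neuroscience, and its higher-order versions are used in machine learning (Krotov and Hopfield, 2016; Ramsauer et al., 2021). Sparse activity has long been expected to increase the number of patterns that can be stored. Tsodyks and Feigel'man (1988) predicted from a mean-field calculation that the Hebbian covariance rule stores $N/\{2f\log(1/f)\}$ patterns of activity $f\ll1$. The same expression appears in the replica calculation of Gardner (1988) for optimally trained weights. It remains a benchmark for learning rules (Lansner et al., 2026).

To our knowledge, this prediction has not been proved as a statement about attractors. A signal-to-noise calculation gives the constant for one update from a cue that is independent of the other patterns. After that update the state depends on all the weights, and the calculation no longer applies. It also says nothing about cues chosen with knowledge of the weights.

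In this paper, we prove the prediction and extend it to every interaction order. Our guarantees hold simultaneously for all cues in a ball, all patterns of typical size, and all times. They cover a fixed firing threshold as well as winners-take-all dynamics.

The analysis splits the input to neuron $i$ in state $x$ as
$$h_i(x)=\text{Signal}+\underbrace{a_i}_{\text{Crosstalk at the pattern}}+\underbrace{b_i(x)}_{\text{Crosstalk due to errors}}.$$
An adversary can make $b_i(x)$ large because there are many sets of erroneous neurons to choose from. After one update, however, the wrongly active neurons typically have nearly extreme values of $a_i$, and there are few such sets. We introduce a potential that measures both the number of errors and this remaining freedom. It contracts even when the number of errors grows, and it yields the exponent $3/2$.

### 1.1 Comparison with Related Work

The capacity formula was also studied by mean-field and signal-to-noise methods in Buhmann et al. (1989), Amari (1989), and Palm and Sommer (1992). On the rigorous side, Newman (1988) proved the existence of energy barriers for unbiased patterns, and Komlós and Paturi (1988) proved the correction of worst-case errors. Löwe (1999) proved linear capacity for biased patterns, but with a constant that decreases as the bias grows.

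The closest rigorous works are Gripon et al. (2016), on pairwise networks with logarithmically many active neurons, and Löwe and Vermet (2026), on higher-order Amari and Willshaw networks. The latter proves the stability of a given pattern and explicitly leaves aside simultaneous stability, basins of attraction, and the correction of corrupted patterns. We treat these three questions for the covariance rule. For $p\ge3$, our range of sparsity includes logarithmic activity.

We bound the noise tensor only on the union of the supports of the target, the input and the output of an update. This device is used for truncated power iterations by Yuan and Zhang (2013) and, for tensors, by Sun et al. (2017). Here it must be combined with a moment bound that has the exact Gaussian constant. The trade between entropy and extreme values is familiar from the random energy model (Derrida, 1981).

### 1.2 Notation

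A state is identified with its set of active neurons $x\subseteq[N]=\{1,\dots,N\}$, and $\triangle$ is symmetric difference. Logarithms are natural. "With high probability" means with probability tending to one as $N\to\infty$. All $o(\cdot)$ terms are deterministic and uniform over patterns, states and times. They may depend on quantities declared fixed. A statement that holds with high probability for each fixed error $\iota>0$ also holds with some error $o(1)$, and we use this without comment.

### 1.3 Paper Organization

Section 2 defines the network, and Section 3 states the results. Section 4 discusses parameter choices, and Section 5 lists limitations. All proofs are in the supplementary materials.

## 2 Sparse Hebbian Memory

### 2.1 Preliminary

Fix $p\ge2$, and put
$$q=p-1,\qquad k=fN,\qquad L=\log(1/f),\qquad D=k^q/q!.$$
The patterns $\xi^1,\dots,\xi^M\in\{0,1\}^N$ have independent Bernoulli$(f)$ entries. Let $S_\mu$ be the support of $\xi^\mu$. Write $\eta_i^\mu=\xi_i^\mu-f$ and $\eta_I^\mu=\prod_{i\in I}\eta_i^\mu$. The covariance rule gives each $p$-element set $I$ a weight $J_I$, and the weights define the fields:
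$$J_I=\frac1D\sum_{\mu=1}^M\eta_I^\mu,\qquad h_i(x)=\sum_{I\ni i,\ I\setminus\{i\}\subseteq x}J_I. \tag{2.1}$$
For $p=2$ this is the network of Tsodyks and Feigel'man (1988).

### 2.2 Algorithm

---
**Algorithm 1** Recall from a cue

**Input:** weights $J$ and a cue $x_0\subseteq[N]$.

**For** $t=0,1,\dots$, apply one of the following rules, the same at every step:

- *Threshold $\theta$:* $x_{t+1}=\{i:h_i(x_t)>\theta\}$.
- *Winners-take-all:* $x_{t+1}$ consists of the $|x_t|$ neurons with the largest $h_i(x_t)$, with ties broken arbitrarily.

---

Both rules output a *level set* of the field, meaning a set $x'$ with $h_i\ge h_j$ for all $i\in x'$ and $j\notin x'$.

## 3 Theoretical Analysis

We measure the error of a state relative to pattern $\mu$ by
$$d_\mu(x)=|x\triangle S_\mu|/k.$$

**Assumption 3.1 (Sparsity).** As $N\to\infty$, we have $f\to0$ and $k^{p-1}/\log N\to\infty$.

**Assumption 3.2 (Load).** We have $M/M_*\to\alpha\in(0,\infty)$, where $M_*=D/(2f^pL)$. We write $\beta=\sqrt\alpha$.

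Fix a sequence $\varrho_N\to0$ with $\varrho_N^2k\to\infty$. Pattern $\mu$ is *typical* if $\big||S_\mu|-k\big|\le\varrho_Nk$.

**Remark 3.3.** Each pattern is typical with high probability. If $k/\log N\to\infty$, which is automatic for $p=2$, we may choose $\varrho_N^2k/\log N\to\infty$. Then all $M$ patterns are typical with high probability. The activity $f$ may vanish arbitrarily slowly, so the results also cover the limit $N\to\infty$ followed by $f\to0$.

### 3.1 Storage Capacity

Suppose that $\alpha<1$. For a fixed threshold $\theta\in(\beta,1)$, define the margin
$$\epsilon=\min\{\theta-\beta,\ 1-\theta\}.$$
For winners-take-all, set $\epsilon=(1-\beta)/2$ and consider cues with $|x_0|=|S_\mu|$.

**Theorem 3.4 (Recall below capacity).** Suppose Assumptions 3.1 and 3.2 hold with $\alpha<1$. There is $c_p>0$, depending only on $p$, such that the following holds with high probability under either rule. For every typical $\mu$ and every cue with $d_\mu(x_0)\le c_p\epsilon^{3/2}$,
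$$d_\mu(x_t)\le 2^{-t}\epsilon+o(1)\qquad\text{for all }t\ge1.$$

The proof is in Section S.1.1. The cue may depend on all the patterns. The same estimate produces an exact fixed point.

**Corollary 3.5.** Under the conditions of Theorem 3.4, with high probability the threshold rule has, for every typical $\mu$, a fixed point $x$ with $d_\mu(x)=o(1)$.

The converse applies even to thresholds chosen adaptively.

**Theorem 3.6 (Failure above capacity).** Suppose Assumptions 3.1 and 3.2 hold with $\alpha>1$. There is $r=r(p,\alpha)>0$ such that the following holds with high probability. For every typical $\mu$ and every $x$ with $d_\mu(x)\le r$, every level set $x'$ of $h(x)$ has $d_\mu(x')\ge1/2$.

Theorems 3.4 and 3.6 together show that the capacity is $(1+o(1))M_*$.

### 3.2 Basin of Attraction

No threshold improves the exponent in Theorem 3.4.

**Theorem 3.7 (Adversarial cues).** Suppose Assumptions 3.1 and 3.2 hold with $1/2\le\alpha<1$, and fix any threshold $\theta\in\mathbb R$. With high probability, every typical $\mu$ has a cue with
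$$d_\mu(x_0)\le3(1-\alpha)^{3/2}\qquad\text{and}\qquad\max\{d_\mu(x_1),d_\mu(x_2)\}\ge1/2.$$
If $p=2$, $\theta=(1+\beta)/2$, and $\alpha$ is sufficiently close to one, this trajectory never enters the ball of Theorem 3.4.

Say that a cue is *recalled* if its error stays below $1/2$ and eventually stays at $o(1)$. The threshold $(1+\beta)/2$ gives $\epsilon\ge(1-\alpha)/4$. Hence, with the best threshold, the largest ball of recalled cues has radius of exact order $(1-\alpha)^{3/2}$.

**Remark 3.8.** Cues that are independent of the other patterns are easier to correct. By the tail bound (S.3) and Markov's inequality, one threshold step reduces their error to $o(1)$ if, with fixed margins,
$$\beta(|x_0|/k)^{q/2}<\theta<(|x_0\cap S_\mu|/k)^q.$$
This allows errors of order $1-\alpha$.

### 3.3 Error-Free Recall

Suppose also that $\log k/\log N\to\gamma\in[0,1)$. Define
$$\alpha_0=\frac{1-\sqrt\gamma}{1+\sqrt\gamma},\qquad u_+=\frac{\beta}{\sqrt{1-\gamma}},\qquad u_-=\beta\sqrt{\frac{\gamma}{1-\gamma}}.$$
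Then $\alpha<\alpha_0$ is equivalent to $u_++u_-<1$.

**Theorem 3.9 (Error-free recall).** Suppose Assumptions 3.1 and 3.2 hold, and fix $\mu$.

(i) Let $u_++u_-<1$, and use winners-take-all or a threshold in $(u_+,1-u_-)$. With high probability, every cue in Theorem 3.4 reaches $S_\mu$ exactly within $O(\log k)$ steps and stays there.

(ii) If $\alpha>\alpha_0$, then with high probability $S_\mu$ is not a level set of $h(S_\mu)$.

(iii) Statement (i) holds simultaneously for all typical $\mu$ if $u_+$ and $u_-$ are replaced by $\beta\sqrt{(p+1-\gamma)/(1-\gamma)}$ and $\beta\sqrt{p/(1-\gamma)}$.

In particular, if $k=N^{o(1)}$, a given pattern is recalled without error up to the full capacity. For $k=\log N$ and $p\ge3$, this capacity is asymptotic to $N^p/\{2(p-1)!\log^2N\}$.

## 4 Choice of Tuning Parameters

The threshold $\theta=(1+\sqrt\alpha)/2$ maximizes the margin and attains the optimal order of the radius. Winners-take-all needs no knowledge of the load, but it needs a cue of the correct size. Under either rule, $\lceil\log_2(1/\delta)\rceil$ iterations give error at most $\delta+o(1)$.

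## 5 Discussion

We have established the capacity of the sparse covariance rule, the order of its adversarial radius, and its threshold for error-free recall. The results are asymptotic, and they do not give the capacity at a fixed activity $f$. The regime $k^{p-1}=O(\log N)$ is not covered. For winners-take-all we prove the sharp capacity and a radius of order at least $(1-\alpha)^{3/2}$, but we do not prove a matching upper bound on the radius.

# Supplementary Materials

Section S.1 derives the results from three probabilistic lemmas. Section S.2 proves those lemmas, and Section S.3 collects auxiliary facts.

## S.1 Proof of Main Results

Assumption 3.1 implies
$$k\to\infty,\qquad kL/\log N\to\infty,\qquad L(1+kf)^{p/2}/k^q\to0. \tag{S.1}$$
For the second limit, separate the cases $k\le\sqrt N$ and $k>\sqrt N$. For the third, use $L\le\log N$ and $(kf)^{p/2}/k^q\le f$. Also, $M\le N^p$ for large $N$.

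Two patterns share at least $\iota k$ neurons with probability at most $(ef/\iota)^{\iota k}$. A pattern has at least $kL$ neurons with probability at most $(e/L)^{kL}$. By (S.1), the following event $\Omega$ has high probability: every two distinct patterns share $o(k)$ neurons, and every pattern has size at most $kL$.

Condition on a typical pattern $S=S_\mu$, and write $d=d_\mu$. Arrays below are indexed by $p$-element sets. Define
$$W_I=\frac1D\sum_{\nu\ne\mu}\eta_I^\nu,\qquad \chi_I^{i,x}=\mathbb 1(i\in I,\ I\setminus\{i\}\subseteq x),$$
$$g_i(x)=\langle W,\chi^{i,x}\rangle,\qquad a_i=g_i(S),\qquad b_i(x)=g_i(x)-a_i.$$
Since $\eta_I^\mu=\mathbb 1(I\subseteq S)+O(f)$, for $|x|=O(k)$ we have
$$h_i(x)=\mathbb 1(i\in S)\,(|x\cap S|/k)^q+a_i+b_i(x)+o(1). \tag{S.2}$$

Call a pair $(c,U)$ *$K$-admissible* if it satisfies two conditions:

- $|U|\le Kk$, $\|c\|_\infty\le K$, and $c_I=0$ unless $I\subseteq U$.
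- $U$ has a partition into at most $K$ blocks such that $c_I$ depends only on how many elements of $I$ lie in each block.

In every application, the blocks are the atoms generated by the boundedly many sets that define $c$. Put
$$V(c)=\frac1D\sum_Ic_I^2,\qquad H(c)=\frac1D\sum_{I\cap S=\emptyset}|c_I|.$$

**Lemma S.1 (Upper tail).** For every fixed $K$ there is $\tau\in(0,1)$ with the following property. Let $(c,U)$ be $K$-admissible and determined by $S$, and let
$$X=\frac1D\sum_{\nu\ne\mu}\mathbb 1(|S_\nu\cap U|\le\tau k)\sum_Ic_I\eta_I^\nu.$$
Uniformly over such pairs and over $0<t\le K$,
$$\mathbb E e^{tLX}\le2\exp\{(1+o(1))\,t^2\alpha LV(c)/4\}.$$
Moreover, $\mathbb P(X\ne\langle W,c\rangle)$ is smaller than every fixed power of $1/N$.

For example, let $x$ be independent of the other patterns, with $|x|$ of order $k$, and let $v=\alpha(|x|/k)^q$. Taking $c=\pm\chi^{i,x}$ and $t=2u/v$ gives, for fixed $u>0$,
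$$\mathbb P(|g_i(x)|\ge u)\le f^{u^2/v-o(1)}. \tag{S.3}$$

**Lemma S.2 (Uniform bound).** Fix $K$. With high probability, for every typical $\mu$ and every $K$-admissible pair,
$$\langle W,c\rangle\le\frac\beta2\big(|U\setminus S|+V(c)\big)+H(c)+o(k).$$
The term $H(c)$ can be omitted if every other pattern meets $U$ in $o(k)$ neurons.

Let $e_\ell^\nu(A)=\sum_{I\subseteq A,|I|=\ell}\eta_I^\nu$. For disjoint sets $A,B$ of size at most $Kk$, an integer $0\le\ell\le q$, and either choice of sign, define
$$z_\nu=\pm\frac{e_\ell^\nu(A)e_{q-\ell}^\nu(B)}D,\qquad s_j=\sum_{\nu\ne\mu}\eta_j^\nu z_\nu,\qquad v=\frac\alpha D\binom{|A|}{\ell}\binom{|B|}{q-\ell}.$$
Given all pattern entries on $A\cup B$, the scores $s_j$ with $j\notin A\cup B$ are independent and identically distributed.

**Lemma S.3 (Lower tail).** Fix $K,u,\iota>0$.

(a) Suppose that $A,B$ are determined by $S$ and that $v\ge1/K$. Except with probability $e^{-R_NkL}$, where $R_N\to\infty$, the conditional probability of $s_j\ge u$ is at least $f^{u^2/v+\iota}$.

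(b) There is $\sigma>0$ such that, with high probability, for all typical $\mu$ and all $A,B$ with $v\ge u^2+\iota$, at least $kf^{-\sigma}$ neurons outside $S\cup A\cup B$ have $s_j\ge u$.

### S.1.1 Proof of Theorem 3.4

Define the *deficit* of a set $A$ by
$$\Gamma(A)=\frac1k\sum_{i\in A\setminus S}(\beta-a_i).$$
Step 1 bounds the crosstalk in terms of deficits. Step 2 shows that the potential $\Phi(x)=\Gamma(x)+\epsilon d(x)$ contracts, and Step 3 iterates.

**Step 1.** We claim that the following hold with high probability for all typical $\mu$. First,
$$\sum_{i\in A}g_i(x)=o(k)\qquad\text{for all }A,x\subseteq S. \tag{S.4}$$
Second,
$$-o(1)\le\Gamma(A)\le2\beta|A\setminus S|/k+o(1)\qquad\text{whenever }|A\setminus S|\le4k. \tag{S.5}$$
Third, fix $\rho\ge1$. For all $x$ with $d(x)\le1$ and all $y\in\{0,\pm1\}^N$ whose support $Y$ has size at most $3k$,
$$\frac1k\sum_iy_ib_i(x)\le\frac{\Gamma(x)+\Gamma(Y)}\rho+C_0(1+\beta)\rho\,d(x)\frac{|Y|}k+o(1), \tag{S.6}$$
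where $C_0$ depends only on $p$.

For (S.4), apply Lemma S.2 to $\pm\iota\sum_{i\in A}\chi^{i,x}$ with $U=S$. Here $V=O(\iota^2k)$ and $H=0$. Divide by $\iota$ and let $\iota\to0$.

For (S.5), let $c^A=\sum_{i\in A\setminus S}\chi^{i,S}$. This array has entries in $\{0,1\}$, with $V(c^A)=|A\setminus S|+o(k)$ and $H(c^A)=0$. Apply Lemma S.2 to $\pm c^A$ with $U=S\cup A$.

For (S.6), let $c=\sum_iy_i(\chi^{i,x}-\chi^{i,S})$. The number of $q$-element sets contained in exactly one of $x$ and $S$ is at most $|x\triangle S|(3k)^{q-1}$. Hence, with $C$ depending only on $p$,
$$\|c\|_\infty\le p,\qquad \|c\|_1\le C\,D\,d(x)|Y|. \tag{S.7}$$
Put $A=(x\cup Y)\setminus S$. By (S.7), each of $V(c)$, $H(c)$ and $|\langle c,c^A\rangle|/D$ is $O(d(x)|Y|)$. Lemma S.2, applied to $c^A+\rho c$ with $U=S\cup A$, gives
$$\sum_{i\in A}a_i+\rho\sum_iy_ib_i(x)\le\beta|A|+C_0(1+\beta)\rho^2d(x)|Y|+o(k).$$
By (S.5), $\Gamma(A)=\Gamma(x)+\Gamma(Y)-\Gamma(x\cap Y)\le\Gamma(x)+\Gamma(Y)+o(1)$. This proves (S.6).

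**Step 2.** For winners-take-all, put $\theta=(1+\beta)/2$. Let $y$ equal $1$ on $Y\setminus S$ and $-1$ on $Y\cap S$. The signal on $S$ in (S.2) is at least $1-q\,d(x)-o(1)$. Thus (S.4) and (S.6) give, with $C_1=2C_0+q$,
$$\frac1k\sum_iy_i(h_i(x)-\theta)\le-\Gamma(Y)-\epsilon\frac{|Y|}k+\frac{\Gamma(x)+\Gamma(Y)}\rho+C_1\rho\,d(x)\frac{|Y|}k+o(1). \tag{S.8}$$

Let $x'$ be the update of $x$, and take $Y=x'\triangle S$. Then the left side of (S.8) is nonnegative. For winners-take-all, this holds because $x'$ maximizes the total field among sets of size $|S|$, and in this case $|Y|\le3k$. For the threshold rule, every summand is nonnegative. If $|Y|>3k$, we replace $Y$ by a subset of size $\lfloor3k\rfloor$.

Suppose that $\rho\ge2$ and $d(x)\le\epsilon/(2C_1\rho)$. Since $\Gamma(Y)\ge-o(1)$, rearranging gives
$$\Gamma(Y)+\epsilon|Y|/k\le2\Gamma(x)/\rho+o(1).$$
By (S.5), the right side is at most $\epsilon/2+o(1)$. So $|Y|\le(1/2+o(1))k$, and no replacement took place. As $Y\setminus S=x'\setminus S$, we obtain, for each fixed $\rho\ge2$,
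$$d(x)\le\frac{\epsilon}{2C_1\rho}\quad\Longrightarrow\quad\Phi(x')\le\frac{2\Gamma(x)}\rho+o(1). \tag{S.9}$$

**Step 3.** Set $c_p=1/(16C_1)$. For the first update, take $\rho=8/\sqrt\epsilon$. Since $\Gamma(x_0)\le2c_p\epsilon^{3/2}+o(1)$, (S.9) gives
$$\Phi(x_1)\le\frac{\epsilon^2}{32C_1}+o(1).$$
If $\Phi(x)\le\epsilon^2/(16C_1)$, then (S.5) gives $d(x)\le\epsilon/(8C_1)$ for large $N$. Then (S.9) with $\rho=4$ yields $\Phi(x')\le\Phi(x)/2+o(1)$. The error terms are uniform and sum geometrically, so by induction
$$\Phi(x_t)\le2^{-t}\frac{\epsilon^2}{16C_1}+o(1)\qquad(t\ge1).$$
Since $\epsilon d(x_t)\le\Phi(x_t)+o(1)$, the theorem follows. ∎

### S.1.2 Proof of Corollary 3.5

Let $\mathcal E(x)=\sum_{I\subseteq x}J_I-\theta|x|$. Then $\mathcal E(x\cup\{i\})-\mathcal E(x\setminus\{i\})=h_i(x)-\theta$.

Fix $0<\delta<\epsilon/(2C_1)$, and suppose that $Y=x\triangle S$ has size $\lfloor\delta k\rfloor$. Integrate the multilinear extension of $\mathcal E$ along the segment from $S$ to $x$. This expresses $\mathcal E(x)-\mathcal E(S)$ as an average of $\sum_iy_i(h_i(\tilde x)-\theta)$ over states with $\tilde x\triangle S\subseteq Y$. By (S.5), these states satisfy $\Gamma(\tilde x)\le\Gamma(Y)+o(1)$. Hence (S.8) with $\rho=2$ gives
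$$\mathcal E(x)-\mathcal E(S)\le k\{-\epsilon\delta+2C_1\delta^2+o(1)\}<0.$$
Every maximizer of $\mathcal E$ on the Hamming ball of radius $\lfloor\delta k\rfloor$ is therefore interior. A maximizer of smallest cardinality is a fixed point. Let $\delta\to0$. ∎

### S.1.3 Proof of Theorem 3.6

Put $\zeta=(\beta-1)/4$ and $Y=\{i\in S:h_i(x)\ge1+2\zeta\}$. By (S.2) and (S.4)–(S.6) with $\rho=1$,
$$2\zeta|Y|/k\le2\beta r+2C_0(1+\beta)r+o(1).$$
So $|Y|\le k/4$ if $r$ is small.

Decrease $r$ so that $\beta(1-r)^{q/2}>1+3\zeta$. Apply Lemma S.3(b) with $A=x$, $B=\emptyset$ and $\ell=q$. At least $k$ neurons outside $S$ have $g_i(x)\ge1+3\zeta$, and hence field above $1+2\zeta$.

A level set either contains all these neurons or meets $S$ only within $Y$. In both cases its error is at least $1/2$. ∎

### S.1.4 Proof of Theorem 3.7

If $\theta\ge1$, delete a small fixed fraction of $S$. By (S.2) and (S.4), only $o(k)$ neurons of $S$ fire at the next step.

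Now let $\theta<1$, and put $\kappa=4(1-\alpha)$ and $\delta=3(1-\alpha)^{3/2}$.

**Step 1: The cue.** By Lemma S.3(b), we can choose a set $Y$ of $\lfloor\kappa k\rfloor$ neurons outside $S$ with $a_i\ge\beta-o(1)$. Apply the lemma again with $A=Y$, $B=S$ and $\ell=1$, so that $v=\alpha\kappa q+o(1)$. This gives a set $Z$ of $\lfloor\delta k\rfloor$ neurons outside $S\cup Y$ with $s_j\ge\beta\sqrt{\kappa q}-o(1)$.

Both sets can be chosen to meet every pattern in $o(k)$ neurons. To see this, fix the tolerance $\iota$ and choose each set uniformly from its pool of at least $kf^{-\sigma}$ candidates. On $\Omega$, it meets a given pattern in at least $\iota k$ neurons with probability at most $2^{2k}(Lf^\sigma)^{\iota k}=o(1/M)$.

The cue is $x_0=S\cup Z$.

**Step 2: The first update.** Let $U=S\cup Y\cup Z$. Define $c^*$ by:

- $c_I^*=1$ if $I$ has one element in $Y$ and $q$ elements in $S$;
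- $c_I^*=(\kappa q)^{-1/2}$ if $I$ has one element in $Y$, one in $Z$, and $q-1$ in $S$;
- $c_I^*=0$ otherwise.

By construction,
$$V(c^*)=|U\setminus S|+o(k),\qquad\langle W,c^*\rangle\ge\beta|U\setminus S|-o(k).$$
Thus $c^*$ attains the bound of Lemma S.2, in which $H$ may be omitted by Step 1. For any admissible $c$ on $U$, apply that lemma to $c^*\pm\iota c$ and subtract:
$$\pm\iota\big(\langle W,c\rangle-\beta\langle c^*,c\rangle/D\big)\le\beta\iota^2V(c)/2+o(k).$$
Dividing by $\iota$ and letting $\iota\to0$ gives, uniformly,
$$\langle W,c\rangle=\beta\langle c^*,c\rangle/D+o(k).$$

Take $c=\sum_{i\in A}\chi^{i,x_0}$. We obtain
$$\sum_{i\in A}g_i(x_0)=\begin{cases}o(k),&A\subseteq S,\\ \beta\big(1+\delta\sqrt{q/\kappa}\big)|A|+o(k),&A\subseteq Y.\end{cases}$$
The constant in the second line exceeds one, because its square is at least $\alpha\{1+3(1-\alpha)\}>1$. Let $A$ be the set of neurons of $S$, or of $Y$, that fail to fire. Since $\theta<1$, (S.2) shows that both sets have size $o(k)$. Hence $|x_1|\ge(1+\kappa-o(1))k$.

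**Step 3: The second update.** If $|x_1|>4k$, then $d(x_1)\ge1/2$. Otherwise, apply Lemma S.3(b) with $A=x_1$, $B=\emptyset$, $\ell=q$ and $u=1$. This is allowed because $\alpha(1+\kappa)>1$. At least $kf^{-\sigma}$ neurons have field at least $1-o(1)$, so $d(x_2)\to\infty$.

For the last assertion, take $\alpha$ so close to one that $\delta\le\epsilon/(4C_1)$. Then (S.9) with $\rho=2$ gives $|x_1|\le4k$. We use the standard Lyapunov function for parallel dynamics (Goles and Olivos, 1980),
$$\Psi(x,x')=\sum_{i\in x'}h_i(x)-\theta(|x|+|x'|).$$
For $p=2$ it is symmetric, and the update of $x$ maximizes $\Psi(x,\cdot)$. Therefore $\Psi(x_t,x_{t+1})$ is nondecreasing in $t$. The $kf^{-\sigma}$ large fields show that $\Psi(x_1,x_2)/k\to\infty$.

If $x_t$ were in the ball of Theorem 3.4, then $|x_{t+1}|,|x_{t+2}|\le2k$. By (S.2) and Lemma S.2, this would give $\Psi(x_{t+1},x_{t+2})=O(k)$, a contradiction. ∎

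### S.1.5 Proof of Theorem 3.9

Here $L=(1-\gamma+o(1))\log N$ and $M=N^{p-\gamma+o(1)}$.

**Parts (i) and (iii).** By (S.3) and a union bound, with high probability
$$\max_{i\notin S}a_i\le u_++o(1),\qquad\min_{i\in S}a_i\ge-u_--o(1).$$
For (iii), the union also runs over $\mu$, which gives the modified constants. For winners-take-all, fix any $\theta\in(u_+,1-u_-)$ for the analysis. There is then a fixed $\zeta>0$ such that $a_i\le\theta-3\zeta$ outside $S$ and $1+a_i\ge\theta+3\zeta$ on $S$.

We claim that, for some fixed $r>0$, every state with $1\le j=|x\triangle S|\le rk$ has fewer than $j/4$ neurons with $|b_i(x)|\ge\zeta$. If not, some $y\in\{0,\pm1\}^N$ with $\lceil j/4\rceil$ nonzero entries satisfies $\sum_iy_ib_i(x)\ge\zeta j/4$. The associated array has $V(c)\le Crj$ by (S.7), and $|U\setminus S|\le2j$.

Take $t=16(p+4)/\{\zeta(1-\gamma)\}$ in Lemma S.1, and let $\tau$ be the resulting constant. Choose $r$ so small that $r\le\tau/4$, $t\alpha Cr\le\zeta/4$ and $qr\le\zeta$. On $\Omega$ we then have $X=\langle W,c\rangle$. Markov's inequality gives
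$$\mathbb P(X\ge\zeta j/4)\le2e^{-tL\zeta j/8}\le2N^{-(p+4)j}.$$
There are at most $(2N^2)^j$ pairs $(x,y)$. Summing over $j$ and $\mu$ proves the claim with high probability.

By (S.2), every neuron with $|b_i(x)|<\zeta$ lies on the correct side of $\theta$. The threshold update $T$ therefore has fewer than $j/4$ errors. The winners-take-all update is nested with $T$ and has size $|S|$, so it has at most twice as many. The margins also show that $S$ is fixed.

Theorem 3.4 brings the error below $r$ in $O(1)$ steps. After that, each step at least halves the number of errors.

**Part (ii).** Now $u_++u_->1$. Lemma S.3(a) with $A=S$, together with conditional independence, shows that with high probability some $j\notin S$ has $a_j\ge u_+-o(1)$. It remains to find $i\in S$ with $a_i\le-u_-+o(1)$, because then $h_j(S)>h_i(S)$.

If $\gamma=0$, any fixed $i\in S$ works, by (S.3). If $\gamma>0$, fix $S_1\subseteq S$ of size $\lfloor k/\log N\rfloor=N^{\gamma-o(1)}$, and let $x=S\setminus S_1$. Lemma S.3(a), with $A=x$ and the negative sign, gives some $i\in S_1$ with $g_i(x)\le-u_-+o(1)$.

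By (S.7), the array of each $b_i(x)$ has $V=o(1)$. Lemma S.1 with a large fixed $t$ therefore gives $\max_i|b_i(x)|=o(1)$ with high probability. Since $a_i=g_i(x)-b_i(x)$, the proof is complete. ∎

## S.2 Proofs of Lemmas S.1–S.3

By (S.1), we can fix a sequence $r_0=r_0(N)$ such that
$$\frac{r_0^2}{1+kf}\to\infty,\qquad r_0^2\le k,\qquad\frac{Lr_0^p}{k^q}\to0. \tag{S.10}$$
Constants $C$ in this section may depend on $p$, $\alpha$ and $K$.

For a single pattern and a nonempty block $B$ of size at most $Kk$, put
$$\lambda_B=f|B|,\qquad R_B=\Big|\sum_{i\in B}\eta_i\Big|,\qquad\varphi_B(r)=r\log(1+r/\lambda_B).$$
For $\ell\le\min\{p,|B|\}$, we have $\mathbb Ee_\ell(B)^2=\binom{|B|}\ell\{f(1-f)\}^\ell\ge\lambda_B^\ell/C$. Lemma S.4 and (S.10) thus give, uniformly in $B$,
$$\mathbb E\big[e_\ell(B)^2e^{\varphi_B(R_B)/4}\,\mathbb 1(R_B\ge r_0)\big]=o\big(\mathbb Ee_\ell(B)^2\big). \tag{S.11}$$

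### S.2.1 Proof of Lemma S.1

Consider one pattern. Let $P=(tL/D)\sum_Ic_I\eta_I$, and let $G$ be the event that the pattern has at most $\tau k$ active neurons in $U$.

By admissibility, $P$ is a sum of boundedly many orthogonal terms $P_m$. Each is a multiple of a product $\prod_Be_{\ell_B}(B)$ over the blocks, with $\sum_B\ell_B=p$. With $R=\max_BR_B$, Lemma S.4 gives
$$|P|\le CLk^{-q}\big(R+\sqrt{1+kf}\big)^p.$$

**Stage 1: Small deviations.** If $R<r_0$, then $|P|=o(1)$. Hence $e^P-1-P\le(1/2+o(1))P^2$.

**Stage 2: Large deviations.** Suppose that $G$ holds and $R=R_B\ge r_0$. Then $R\le\tau k$, so $|P|\le CLR^2/k$. Concavity of the logarithm gives, for large $N$,
$$\varphi_B(R)\ge\frac{R^2}{\tau k}\log\Big(1+\frac{\tau}{Kf}\Big)\ge\frac{LR^2}{2\tau k}.$$
Choose $\tau$ so small that $|P|\le\varphi_B(R)/4$. Then
$$e^P-1-P\le P^2e^{|P|}\le C\sum_mP_m^2e^{\varphi_B(R_B)/4}.$$
The blocks are independent. Summing (S.11) over $m$ and $B$ shows that this case contributes $o(\sum_m\mathbb EP_m^2)=o(\mathbb EP^2)$ to the expectation.

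**Stage 3: Truncation.** We have $\mathbb P(G^c)\le(eKf/\tau)^{\tau k}$, which is smaller than every fixed power of $1/N$. A union bound over the patterns proves the last assertion of the lemma.

Since $\mathbb EP=0$ and $|P|\le CkL$, we also have $|\mathbb E[P\mathbb 1_G]|\le N^{-2p}$. Therefore
$$\mathbb Ee^{P\mathbb 1_G}\le1+(1/2+o(1))\mathbb EP^2+N^{-2p}.$$
Multiply over the $M-1$ independent patterns, and use
$$M\,\mathbb EP^2\le t^2L^2\frac{Mf^p}DV(c)=(1+o(1))\frac{t^2\alpha LV(c)}2.\qquad∎$$

### S.2.2 Proof of Lemma S.2

**Stage 1: Patterns with small overlap.** Enlarge $K$ so that Lemma S.1 applies with $t=2/\beta$. Since $V(c)=O(k)$, for each pair and each fixed $\iota>0$,
$$\mathbb P\Big(X>\frac\beta2\big(|U\setminus S|+V(c)\big)+\iota k\Big)\le f^{|U\setminus S|}e^{-\iota kL/\beta}$$
when $N$ is large.

Rounding the coefficients toward zero to multiples of $N^{-3p}$ changes both sides of the inequality inside the probability by $o(1)$. Given $U\setminus S$, there are $e^{O(k)}$ choices of $U\cap S$ and of the partition, and $N^{O(1)}$ rounded arrays. Moreover, $\sum_{A\subseteq[N]}f^{|A|}\le e^k$. The total failure probability, including the union over $\mu$, is thus at most
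$$N^{O(1)}e^{O(k)-\iota kL/\beta}\to0.$$

**Stage 2: Patterns with large overlap.** Work on $\Omega$, and call $\nu\ne\mu$ *heavy* if $|S_\nu\cap U|>\tau k$. Pairwise intersections have size $o(k)$ and $|U|\le Kk$, so there are at most $2K/\tau$ heavy patterns.

Each heavy pattern contributes $D^{-1}\sum_{I\subseteq S_\nu}c_I+O(fk)$ to $\langle W,c\rangle$. The sets $I\subseteq S_\nu\cap U$ that meet $S$ or another heavy pattern number $o(k^p)$, and contribute $o(k)$. The remaining sets avoid $S$ and are counted at most once. So the heavy patterns contribute at most $H(c)+o(k)$ in total.

If every other pattern meets $U$ in $o(k)$ neurons, no pattern is heavy. ∎

### S.2.3 Proof of Lemma S.3

**Stage 1: Conditional variance.** Direct calculation gives
$$(M-1)f(1-f)\,\mathbb Ez_\nu^2=(1+o(1))\frac v{2L}.$$
Call a pattern *good* if $R_A<r_0$ and $R_B<r_0$. By Lemma S.4, good patterns satisfy $|z_\nu|\le z_0:=Cr_0^q/k^q=o(1/L)$. By (S.11), restricting to good patterns loses only an $o(1)$ fraction of $\mathbb Ez_\nu^2$.

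Fix a small $\delta>0$. By the Chernoff bound,
$$f(1-f)\sum_{\nu\text{ good}}z_\nu^2\ge(1-\delta)\frac v{2L}$$
except with probability $\exp\{-\delta^2/(CfLz_0^2)\}$. Since $r_0^2\le k$, we have $z_0^2\le C/k$. Since also $fL^2\to0$, this probability has the required form $e^{-R_NkL}$.

**Stage 2: Conditional tail.** Condition on entries satisfying this inequality. Split $s_j=s'+s''$, where $s'$ sums over a subfamily of good patterns with total variance $(1-\delta+o(1))v/(2L)$. The summands of $s'$ are $o(1/L)$. Hence, for each fixed real $t$,
$$L^{-1}\log\mathbb Ee^{tLs'}=(1-\delta)vt^2/4+o(1).$$
Lemma S.6 gives
$$\mathbb P(s'>u+\delta)\ge f^{(u+\delta)^2/\{(1-\delta)v\}+o(1)}.$$
This bound is uniform, because it holds along every sequence of configurations for which $v$ converges.

The variable $s''$ is independent of $s'$. It is a sum of independent centered terms bounded by some $C$. Lemma S.5, applied to the variables $1-\eta_j^\nu z_\nu/C$, shows that $\mathbb P(s''>-\delta)$ is bounded below by a positive constant. Taking $\delta$ small proves (a).

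**Stage 3: Counting.** Define $\sigma$ by $u^2/(u^2+\iota)=1-3\sigma$. By (a), each neuron outside $S\cup A\cup B$ has $s_j\ge u$ with conditional probability at least $f^{1-2\sigma}$. There are at least $N/2$ such neurons. By the Chernoff bound, fewer than $kf^{-\sigma}$ of them succeed with probability at most $\exp(-kf^{-2\sigma}/16)$.

There are $e^{O(kL)}$ choices of $\mu,A,B$, so a union bound proves (b). ∎

## S.3 Auxiliary Lemmas

**Lemma S.4.** For a nonempty block $B$, write $\lambda,R,\varphi$ for $\lambda_B,R_B,\varphi_B$. If $0\le\ell\le p$ and $r_0\ge8(p+1)$, then
$$|e_\ell(B)|\le C\big(R+\sqrt{1+\lambda}\big)^\ell,\qquad\mathbb E\big[R^{2\ell}e^{\varphi(R)/4}\mathbb 1(R\ge r_0)\big]\le\frac{C\lambda^{\ell+1}}{r_0^2},$$
where $C$ depends only on $p$.

**Proof.** Let $\pi_j=\sum_{i\in B}\eta_i^j$. Then $|\pi_1|=R$, $\pi_2\le R+2\lambda$, and $|\pi_j|\le\pi_2^{j/2}$ for $j\ge2$. Newton's identities give the first bound.

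Bennett's inequality, together with $(1+z)\log(1+z)-z\ge\frac z2\log(1+z)$, gives $\mathbb P(R\ge r)\le2e^{-\varphi(r)/2}$. Therefore $\mathbb Ee^{3\varphi(R)/8}\le7$. For $r\ge r_0$, Bernoulli's inequality gives
$$e^{\varphi(r)/8}=(1+r/\lambda)^{r/8}\ge\Big(\frac{r^2}{8(\ell+1)\lambda}\Big)^{\ell+1}.$$
Thus $r^{2\ell}e^{\varphi(r)/4}\le C\lambda^{\ell+1}r_0^{-2}e^{3\varphi(r)/8}$, and the second bound follows. ∎

**Lemma S.5** (Feige, 2006). Let $X_1,\dots,X_n$ be independent nonnegative variables with means at most one, and let $X=\sum_iX_i$. For every $\delta>0$,
$$\mathbb P(X<\mathbb EX+\delta)\ge\min\{\delta/(1+\delta),\ 1/13\}.$$

**Lemma S.6** (Gärtner–Ellis; Dembo and Zeitouni, 1998, Theorem 2.3.6). Suppose that $L_N\to\infty$ and $L_N^{-1}\log\mathbb Ee^{tL_NX_N}\to vt^2/4$ for every real $t$, where $v>0$. Then $L_N^{-1}\log\mathbb P(X_N>u)\to-u^2/v$ for every $u>0$.
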